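\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\onecolumn
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{exam}{Example}
\newtheorem*{dec*}{Decoder}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\wb}[1]{\overline{\mathcal{W}}_{#1}}
\newcommand{\ww}{\wb{1}\cap\wb{2}}
\newcommand{\Gr}{G^{\mathsf r}}
\newcommand{\Gd}{G^{\mathsf d}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Gap Exponents of Strictly Positive\\ Compound Arbitrarily Varying Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast capacity can be approached over a compound arbitrarily varying channel (CAVC) when the decoder must either recover the message or name the compound-state. We consider finite alphabets, two compound-states, strictly positive transition probabilities, and a finite nonzero capacity. For blocklength $n$ and error probability $\epsilon$ between $e^{-cn}$ and $(\log\log n)^{-2}$, the best random code falls short of capacity by $\Theta(n^{\alpha}\log^{1-\alpha}(1/\epsilon))$ nats. So does the best deterministic code if the CAVC is not trans-symmetrizable. The exponent $\alpha$ depends on the channel and need not be $1/2$. Its possible values are exactly the numbers $1/(1+\beta)$, where $\beta\in(0,1]$ is rational and the fractional part of $2^j\beta$ never exceeds $\beta$. They form an infinite subset of $[1/2,2/3]$, and we give single-letter conditions for the two endpoints. At a small fixed error probability the gap is $\Theta(n^\alpha)$ at these endpoints. In between, its growth exponent tends to $\alpha$ as $\epsilon\to0$, but it can take infinitely many values on one channel.
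\end{abstract}

\section{Introduction}

For a discrete memoryless channel (DMC) with capacity $C$ and positive dispersion, the best code of length $n$ and small fixed error probability carries $nC-\Theta(\sqrt n)$ nats \cite{strassen,ppv}. Uncertainty about the channel is known to affect the coefficient of $\sqrt n$. Under regularity conditions, this coefficient was found by Polyanskiy \cite{pol} for compound channels and by Kosut and Kliewer \cite{kk-disp} for arbitrarily varying channels (AVC).

Chaudhuri, Sangwan, Bakshi, Dey and Prabhakaran \cite{cavc} combined these two models into the compound arbitrarily varying channel (CAVC). Here one of two adversaries is active for the whole block, and it picks a channel from its own family at each time. In their `communication \emph{or} compound-state identification' problem, the decoder succeeds if it outputs either the message or the identity of the active adversary. They showed that the random coding capacity is that of the AVC made up of the channels which both adversaries can emulate. Any other channel gives its adversary away, and a logarithmic number of pilot symbols suffices to notice this. Identification is therefore free as far as capacity is concerned.

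In this work we ask what identification costs at a finite blocklength. An adversary may step just outside the common set of channels, far enough to spoil decoding but not far enough to be recognized. An input letter that is sent $t$ times reveals its row of the channel only to a precision of $t^{-1/2}$. If the row matters but the letter is useless for communication, the code pays about $t$ nats for probing and $n/\sqrt t$ nats for the remaining uncertainty. This suggests a gap of $n^{2/3}$. A probing letter may also be harmless in one direction of attack and costly in another, which must then be probed in turn. Such dependencies produce further exponents.

We determine all of them for CAVCs with strictly positive transition probabilities and finite nonzero capacity. Each such CAVC has an exponent $\alpha$, defined by a single-letter convex program, and the gap to capacity is of order $n^\alpha\log^{1-\alpha}(1/\epsilon)$ when $e^{-cn}\le\epsilon\le(\log\log n)^{-2}$. This holds under random coding, and under deterministic coding whenever the deterministic capacity is positive. Equivalently, near capacity a rate backoff $\delta$ requires a blocklength of order $\delta^{-1/(1-\alpha)}\log(1/\epsilon)$ in this range. The possible exponents are described by the doubling map. For instance, $2/3$, $3/5$, $4/7$ and $5/9$ occur, while $5/8$ and all numbers strictly between $4/7$ and $3/5$ do not. The value $2/3$ occurs on an open set of channels. At a fixed error probability we obtain the exact order when $\alpha$ is $1/2$ or $2/3$, and otherwise bounds whose exponents meet as $\epsilon\to0$. We do not determine leading constants, and we do not treat channels with zero transition probabilities.

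We know of no earlier finite blocklength result for this problem. Modak et al.~\cite{modak} study error exponents for testing between two AVCs, and Weinberger and Merhav \cite{wm} study joint decoding and detection for two families of DMCs. The exponents in these works concern disjoint families, whereas our gap comes from the places where the two convex hulls meet. The authentication model of \cite{kk-auth} is a special case of the problem, and it has $\alpha=1/2$ under our assumptions (Remark~\ref{rem:half}). A similar tension between probing and performance appears in online learning with partial monitoring. There the nontrivial sublinear regret rates of finite games are $n^{1/2}$ and $n^{2/3}$ \cite{bartok}, and Lattimore \cite{lattimore} found a game with exponent $4/7$ for Rustichini's regret.

Several of our tools are borrowed. The converse uses the change of channel from the sphere-packing bound \cite{ck}. The code reuses decoded layers as pilots, as in \cite{li-collins}, and it is derandomized by Ahlswede's method \cite{ahlswede}. Chains of squaring inequalities are a known source of dyadic exponents in convex optimization \cite{sturm}, and the study of such systems through the orders of Puiseux series is developed in \cite{ags}. The condition on binary expansions that we arrive at is of the type introduced by Parry \cite{parry}.

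Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:sketch} outlines the proofs, which are given in full in Section~\ref{sec:proofs} and the Appendix.

\section{System model}\label{sec:model}

\begin{table}[!ht]
\centering
\caption{The gap to capacity under random coding and assumption (A), for large $n$.}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Error probability} & \textbf{Channels} & \textbf{Gap} & \textbf{Theorem}\\ \hline
$e^{-c_0n}\le\epsilon\le(\log\log n)^{-2}$ & all & $\Theta(n^\alpha\log^{1-\alpha}(1/\epsilon))$ & \ref{thm:gap}\\ \hline
fixed $\epsilon\le1/100$ & all & $O(n^\alpha)$ and $\Omega(n^{\alpha-2^{-1/(50\epsilon)}})$ & \ref{thm:fixed} (i)\\ \hline
fixed $\epsilon\le1/100$ & $\alpha\in\{1/2,2/3\}$ & $\Theta(n^\alpha)$ & \ref{thm:fixed} (ii)\\ \hline
fixed $\epsilon\le1/100$ & an example with $\alpha=6/11$ & $O(n^{\alpha-2^{-5/\epsilon}})$ & \ref{thm:fixed} (iii)\\ \hline
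\end{tabular}
\end{table}

\textit{Notation:} Logarithms are natural unless a base is shown. For a vector, $|\cdot|$ is the Euclidean norm. The row of a channel $V$ at input $x$ is $V_x$. For an input distribution $P$, the output distribution is $PV$ and the mutual information is $I(P,V)$. We put $\|V\|_P^2=\sum_xP(x)|V_x|^2$ and write $\dist_P$ for the associated distance. The doubling map is $T(u)=2u-\lfloor2u\rfloor$. The letters $c$ and $K$ denote positive constants that depend only on the CAVC and may change from line to line.

A CAVC \cite{cavc} has finite input and output alphabets $\cX$ and $\cY$, and two compound-states $\sigma_1,\sigma_2$. Under $\sigma_k$ the adversary selects a sequence $\bm s\in\cS_k^n$, where $\cS_k$ is finite, and the channel law is $\prod_iW(y_i|x_i,s_i)$. Let $\wb k$ be the convex hull of the channels $W(\cdot|\cdot,s)$, $s\in\cS_k$.

A deterministic code of length $n$ and size $M$ consists of an encoder $\{1,\dots,M\}\to\cX^n$ and a decoder $\cY^n\to\{1,\dots,M\}\cup\{\sigma_1,\sigma_2\}$. When message $m$ is sent under $\sigma_k$, the correct outputs are $m$ and $\sigma_k$. A random code is a distribution over deterministic codes. The adversary knows this distribution, but knows neither its realization nor the message. The error probability is averaged over the message and the code, and then maximized over $k$ and $\bm s\in\cS_k^n$.

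The CAVC is \emph{trans-symmetrizable} if there are channels $U_k:\cX\to\cS_k$ with
\begin{equation}\label{eq:sym}
\sum_sU_1(s|x')W(y|x,s)=\sum_sU_2(s|x)W(y|x',s)\qquad\text{for all }x,x',y.
\end{equation}
It is \emph{any-symmetrizable} if it is trans-symmetrizable, or if \eqref{eq:sym} holds with $U_1=U_2$ taking values in one of the sets $\cS_k$. By \cite[Theorem 3]{cavc}, the random coding capacity is
\begin{equation}\label{eq:cap}
C=\max_P\min_{W\in\ww}I(P,W).
\end{equation}
The deterministic capacity is zero for a trans-symmetrizable CAVC and equals $C$ otherwise. We assume throughout that
\[
\text{(A)}\qquad \omega:=\min_{x,y,s}W(y|x,s)>0,\qquad \ww\ne\emptyset,\qquad C>0 .
\]
Let $M^{\mathsf r}(n,\epsilon)$ be the largest size of a random code of length $n$ with error probability at most $\epsilon$. The \emph{gap to capacity} is
\[
\Gr(n,\epsilon)=nC-\log M^{\mathsf r}(n,\epsilon).
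\]
The gap $\Gd(n,\epsilon)\ge\Gr(n,\epsilon)$ is defined in the same way for deterministic codes.

\section{Main results}\label{sec:results}

\subsection{The Gap Exponent of a CAVC}

An \emph{attack} is a tuple $z=(V,W_1,W_2,Q)$. Here $W_k\in\wb k$, $V$ is a channel from $\cX$ to $\cY$, $Q$ is a distribution on $\cY$, and all entries of $V$ and $Q$ are at least $\omega$. The attacks form a polytope $\cZ$. Define
\[
D_x(z)=D(V_x\|Q),\qquad d_x(z)=|V_x-W_{1,x}|^2+|V_x-W_{2,x}|^2 .
\]
The first quantity bounds the information that the letter $x$ carries over $V$. The second measures how well $x$ distinguishes $V$ from the channels that the two adversaries would use to imitate it. For $\rho>0$, let
\begin{equation}\label{eq:Delta}
\Delta(\rho)=\max_{z\in\cZ}\ \min_{x\in\cX}\ \Big[C-D_x(z)-\frac{d_x(z)}{\rho}\Big].
\end{equation}
Call a number $\beta\in(0,1]$ \emph{admissible} if it is rational and $T^j(\beta)\le\beta$ for all $j\ge1$.

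\begin{thm}\label{thm:exp}
(i) For every CAVC satisfying (A), there is an admissible $\beta$ such that $\Delta(\rho)=\Theta(\rho^\beta)$ as $\rho\to0$.\\
(ii) Every admissible $\beta$ arises from a CAVC that satisfies (A), has four output letters, and is not any-symmetrizable.
\end{thm}

We call $\alpha=1/(1+\beta)$ the \emph{gap exponent} of the CAVC. No $\beta<1/2$ is admissible, so $1/2\le\alpha\le2/3$. The admissible numbers $1-2^{-j}$ give $\alpha=2/3,4/7,8/15,\dots$, and $\beta=2/3$ and $4/5$ give $\alpha=3/5$ and $5/9$. On the other hand, $T^3(3/5)=4/5$, and $T^2(\beta)=4\beta-2>\beta$ on $(2/3,3/4)$. This excludes $\alpha=5/8$ and $\alpha\in(4/7,3/5)$.

\begin{thm}\label{thm:gap}
For a CAVC satisfying (A) with gap exponent $\alpha$, there are positive constants $K,c,c_0,n_0$ for which the following hold.\\
(i) For all $n\ge1$ and $0<\epsilon\le1/4$,
\[
\Gr(n,\epsilon)\le K\,n^\alpha\log^{1-\alpha}(1/\epsilon).
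\]
(ii) For $n\ge n_0$ and $e^{-c_0n}\le\epsilon\le(\log\log n)^{-2}$,
\[
\Gr(n,\epsilon)\ge c\,n^\alpha\log^{1-\alpha}(1/\epsilon).
\]
(iii) If the CAVC is not trans-symmetrizable, both bounds also hold for $\Gd$.
\end{thm}

Let $P_{\mathsf e}(n,R)$ be the least error probability of a random code with at least $e^{nR}$ messages. The reliability function is $E(R)=\limsup_n-\frac1n\log P_{\mathsf e}(n,R)$. Taking $\epsilon=e^{-\eta n}$ in Theorem~\ref{thm:gap} gives the following.

\begin{corollary}
Under (A), $E(R)=\Theta\big((C-R)^{1+1/\beta}\big)$ as $R\uparrow C$. The same holds for deterministic codes if the CAVC is not trans-symmetrizable.
\end{corollary}

\subsection{The Exponents $1/2$ and $2/3$}

By the minimax theorem, $C=\min_{W\in\ww}\min_Q\max_xD(W_x\|Q)$, and we may restrict $Q$ to have entries at least $\omega$. Call a minimizer $(W,Q)$ a \emph{worst-case pair}. Let $\cB$ be the set of letters $x$ with $D(W_x\|Q)=C$ for every worst-case pair. Let $C(\cB)$ be the capacity \eqref{eq:cap} of the CAVC obtained by deleting all input letters outside $\cB$.

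\begin{thm}\label{thm:ends}
Assume (A).\\
(i) $\alpha=1/2$ if and only if there is an input distribution $P$ such that $I(P,W_1)\ge C$ whenever $W_1\in\wb1$ and $W_2\in\wb2$ have the same rows on the support of $P$.\\
(ii) $\alpha=2/3$ if and only if $C(\cB)<C$.
\end{thm}

\begin{remark}\label{rem:half}
The condition in (i) holds if some maximizer in \eqref{eq:cap} has full support, and hence for all binary input alphabets. It also holds if one hull contains the other. This covers the AVC and the authentication model of \cite{kk-auth}.
\end{remark}

\begin{exam}
Let $\cX=\{0,1,2\}$ and $\cY=\{0,1\}$, and describe a channel by $w_x=W(1|x)$. Let $\cS_k$ index the vertices of
\[
\wb k=\big\{w\in[0.1,0.2]\times[0.7,0.9]\times[0.4,0.6]:\ (-1)^k(w_2-0.5)\ge0.8-w_1\big\}.
\]
Each adversary can degrade the letter $1$, but the two of them then move row $2$ in opposite directions. On $\ww$ we have $w_1\ge0.8$, so $C$ is the capacity of the binary channel $(w_0,w_1)=(0.2,0.8)$. Row $2$ lies strictly between the other two rows, so $2\notin\cB$ by strict convexity. Once this letter is deleted, both adversaries can produce $(0.2,0.7)$. Thus $C(\cB)<C$ and $\alpha=2/3$.

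The hulls have a common interior point, and their projections on $(w_0,w_1)$ have common interior points arbitrarily close to $(0.2,0.7)$. The argument therefore survives every small perturbation of the transition probabilities.
\end{exam}

\subsection{Fixed Error Probability}

When $\epsilon$ is fixed, the encoder may hedge between several input distributions, only a few of which are vulnerable to any one attack. This can lower the exponent, though only slightly.

\begin{thm}\label{thm:fixed}
Assume (A), fix $0<\epsilon\le1/100$, and let $n\to\infty$. The implied constants may depend on $\epsilon$.\\
(i) $\Gr(n,\epsilon)=O(n^\alpha)$ and $\Gr(n,\epsilon)=\Omega\big(n^{\alpha-2^{-1/(50\epsilon)}}\big)$.\\
(ii) If $\alpha\in\{1/2,2/3\}$, then $\Gr(n,\epsilon)=\Theta(n^\alpha)$.\\
(iii) There is a CAVC satisfying (A), with $\alpha=6/11$, for which $\Gr(n,\epsilon)=O\big(n^{\alpha-2^{-5/\epsilon}}\big)$ for every such $\epsilon$.\\
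Parts (i) and (ii) also hold for $\Gd$ if the CAVC is not trans-symmetrizable.
\end{thm}

For the channel in (iii), $\limsup_n\log\Gr(n,\epsilon)/\log n$ equals $6/11-2^{-\Theta(1/\epsilon)}$, so it takes infinitely many values as $\epsilon\to0$. In particular, Theorem~\ref{thm:gap}~(ii) cannot be extended to fixed $\epsilon$ for all channels.

\section{Proof Sketches}\label{sec:sketch}

\subsection{Proof Sketch for Theorems~\ref{thm:exp} and \ref{thm:ends}}
Up to constant factors, \eqref{eq:Delta} is a convex quadratic program. Its constraints have the forms $f^2\le a$ and $f^2\le\rho a$, with $f$ and $a$ affine. If $f$ has order $\rho^u$ and the constraint is tight, then $a$ has order $\rho^{2u}$ or $\rho^{2u-1}$. Increasing the optimal value therefore forces an increase at each of the orders $\beta,T(\beta),T^2(\beta),\dots$ in turn. If this sequence ever exceeds $\beta$, nothing obstructs the increase, which contradicts optimality. For the examples we use a pair of input letters for each point of the orbit of $\beta$.

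\subsection{Proof Sketch for Theorems~\ref{thm:gap} and \ref{thm:fixed}}
For the converse, we scale down an optimal attack until a given codeword can no longer detect it. The attack still prevents decoding, and $O(\log\log n)$ scales cover all codewords.

For achievability, a decoder that has failed to find the codeword does not know which letters were sent. We therefore split the block into layers whose lengths decrease geometrically and whose rate margins increase geometrically. An attack that destroys the long layers is far from the other hull, and the longest surviving layer has enough symbols to show this.

\section{Complete Proofs}\label{sec:proofs}

By averaging worst-case pairs, we can fix one pair $(W^*,Q^*)$ with $D(W^*_x\|Q^*)<C$ for every $x\notin\cB$. Put $z^*=(W^*,W^*,W^*,Q^*)$. For $z\in\cZ$ and $0\le t\le1$, let $z^t=(1-t)z^*+tz$. Since $D_x$ is convex and $D_x(z^*)\le C$,
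\begin{equation}\label{eq:scale}
C-D_x(z^t)\ge t\,\big(C-D_x(z)\big),\qquad d_x(z^t)=t^2d_x(z)\le4t^2 .
\end{equation}
The functions $D_x$ are Lipschitz on $\cZ$, because all entries are at least $\omega$.

\begin{lemma}\label{lem:basic}
(i) $\Delta(\rho)\ge C^2\rho/16$ for $\rho\le8/C$, and $\Delta(\rho)\to0$ as $\rho\to0$.\\
(ii) For each $\rho\le8/C$ there is an input distribution $P_\rho$ such that, for all $W_1\in\wb1$, $W_2\in\wb2$ and $k=1,2$,
\[
C-I(P_\rho,W_k)\le2\Delta(\rho)\max\Big\{1,\ \frac{\|W_1-W_2\|_{P_\rho}}{\sqrt{\rho\Delta(\rho)}}\Big\}.
\]
\end{lemma}
\begin{proof}
(i) Let $z=(V,W^*,W^*,Q^*)$, where every row of $V$ is $Q^*$. By \eqref{eq:scale}, $\Delta(\rho)\ge tC-4t^2/\rho$. Take $t=C\rho/8$. A maximizer in \eqref{eq:Delta} has $d_x\le C\rho$ for all $x$. Any limit point of maximizers as $\rho\to0$ thus has $V=W_1=W_2\in\ww$, and so $\max_xD_x\ge C$. This gives $\Delta(\rho)\to0$.

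(ii) The bracket in \eqref{eq:Delta} is concave in $z$. By the minimax theorem, there is $P=P_\rho$ with $\sum_xP(x)[C-D_x(z)-d_x(z)/\rho]\le\Delta(\rho)$ for all $z\in\cZ$. Let $\lambda$ be the maximum in the statement, and apply this inequality to $z^{1/\lambda}$ with $z=(W_k,W_1,W_2,PW_k)$. By \eqref{eq:scale},
\[
\frac{C-I(P,W_k)}{\lambda}\le\Delta(\rho)+\frac{\|W_1-W_2\|_P^2}{\lambda^2\rho}\le2\Delta(\rho).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp} (i)}\label{subs:exp}

We first replace the divergence by a quadratic function. Put $r_x(y)=W^*(y|x)/Q^*(y)$ and
\begin{align*}
a_x(z)&=C-\sum_y\big[V(y|x)\log r_x(y)+V(y|x)-r_x(y)Q(y)\big],\\
q_x(z)&=\sum_y\big(V(y|x)-r_x(y)Q(y)\big)^2 .
\end{align*}
The function $a_x$ is affine, with $a_x(z^*)=C-D_x(z^*)\ge0$. Hence $a_x(z^t)\ge ta_x(z)$. Also $q_x(z^t)=t^2q_x(z)$. Define
\[
\widetilde\Delta(\rho)=\max_{z\in\cZ}\min_x\big[a_x(z)-q_x(z)-d_x(z)/\rho\big].
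\]

\begin{lemma}\label{lem:quad}
With $\kappa=\omega^2$, we have $\kappa\widetilde\Delta(\rho)\le\Delta(\rho)\le\widetilde\Delta(\rho)/\kappa$. Moreover, for $z\in\cZ$ and $0\le t\le1$,
\begin{equation}\label{eq:quad}
C-D_x(z^t)\ge t\,a_x(z)-t^2q_x(z)/\kappa .
\end{equation}
\end{lemma}
\begin{proof}
The difference $a_x-(C-D_x)$ is the sum over $y$ of $v\log(v/w)-v+w$, where $v=V(y|x)$ and $w=r_x(y)Q(y)$. By Taylor's theorem, each term equals $(v-w)^2/(2\xi)$ for some $\xi\in[\omega^2,1/\omega]$. As $\omega\le1/2$, we obtain
\[
a_x-q_x/\kappa\ \le\ C-D_x\ \le\ a_x-\kappa q_x .
\]
The left inequality gives \eqref{eq:quad}. Together with \eqref{eq:scale}, these bounds show that the objective of either program at $z^\kappa$ is at least $\kappa$ times the objective of the other at $z$.
\end{proof}

We use two standard facts of real algebraic geometry \cite{bcr}. A semialgebraic family of nonempty sets has a semialgebraic selection. A bounded semialgebraic function of $\rho>0$ is given, for small $\rho$, by a convergent power series in $\rho^{1/N}$ for some positive integer $N$.

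Thus, for a common $N$ and $\Gamma=\{0,1/N,2/N,\dots\}$, there is a maximizer of the form
\[
z(\rho)=\sum_{v\in\Gamma}z_v\rho^v ,
\]
and $\widetilde\Delta(\rho)=\Theta(\rho^\beta)$ for some $\beta\in\Gamma$. By Lemmas~\ref{lem:basic} and \ref{lem:quad}, $0<\beta\le1$ and $\Delta(\rho)=\Theta(\rho^\beta)$.

For an affine function $f$, let $\ord f\in\Gamma\cup\{\infty\}$ be the least exponent that appears in the series $f(z(\rho))$. Both $q_x$ and $d_x$ are sums of squares of affine functions. Assign the label $b=0$ to those in $q_x$ and the label $b=1$ to those in $d_x$. Along $z(\rho)$ we have $a_x\ge\widetilde\Delta+q_x+d_x/\rho$. So $a_x$ has a positive leading coefficient, and
\begin{equation}\label{eq:ord}
\ord a_x\le\beta,\qquad \ord a_x\le2\ord f-b
\end{equation}
for each function $f$ in $q_x$ or $d_x$, with its label $b$.

\begin{lemma}
The number $\beta$ is admissible.
\end{lemma}
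\begin{proof}
Suppose it is not, so that $\beta<1$. Put $u_j=T^j(\beta)$, and let $p\ge1$ be the first index with $u_p>\beta$. The numbers $u_0,\dots,u_{p-1}\in\Gamma$ are distinct and nonzero, since otherwise the orbit would never leave this set. Fix $0<\eta<2^{-p}/N$, and define
\[
\varphi(u_j)=u_j-2^j\eta\quad(0\le j<p),\qquad\varphi(v)=v\quad\text{for all other }v .
\]
The map $\varphi$ fixes $0$, moves each point down by less than $1/(2N)$, and is strictly increasing on $\Gamma$. Let $z'(\rho)=\sum_vz_v\rho^{\varphi(v)}$. For every affine $f$, the series $f(z'(\rho))$ has the same coefficients as $f(z(\rho))$. It therefore has the same sign for small $\rho$, and its order is $\varphi(\ord f)$. Since $\cZ$ is a polytope, $z'(\rho)\in\cZ$ for small $\rho$.

Let $A=\ord a_x$ and $v=\ord f$ be as in \eqref{eq:ord}. We claim that $\varphi(A)\le2\varphi(v)-b$. This is clear if $\varphi(v)=v$. It is also clear if $A<2v-b$, because the difference is then at least $1/N$. In the remaining case, $v=u_j$ with $j<p$ and $A=2u_j-b$. As $0\le A\le\beta<1$, this means $A=u_{j+1}$, and $j+1<p$ because $u_p>\beta$. Then $\varphi(A)=u_{j+1}-2^{j+1}\eta=2\varphi(v)-b$, which proves the claim. We also have $\varphi(A)\le\varphi(\beta)=\beta-\eta$.

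Consequently, for some $K\ge1$, all $x$ and all small $\rho$,
\[
a_x(z')\ge c\rho^{\beta-\eta},\qquad q_x(z')+d_x(z')/\rho\le Ka_x(z').
\]
The attack $(z')^t$ with $t=1/(2K)$ now gives $\widetilde\Delta(\rho)\ge\frac t2\min_xa_x(z')\ge c\rho^{\beta-\eta}$. This contradicts $\widetilde\Delta(\rho)=\Theta(\rho^\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ends}}\label{subs:ends}

(i) Suppose $P$ has the stated property. Put $d(z)=\sum_xP(x)d_x(z)$. On the nonempty polytope $\cZ_P=\{z\in\cZ:d(z)=0\}$ we have $\sum_xP(x)D_x\ge I(P,W_1)\ge C$. Hoffman's bound \cite{hoffman} says that the distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining constraints. So each $z\in\cZ$ lies within $K\sqrt{d(z)}$ of $\cZ_P$. As the $D_x$ are Lipschitz,
\[
\Delta(\rho)\le\max_{d\ge0}\big[K\sqrt d-d/\rho\big]=O(\rho),
\]
and $\beta=1$.

Conversely, let $\beta=1$, and let $P_\rho\to P$ along a sequence $\rho\to0$. If $W_1$ and $W_2$ agree on the support of $P$, then $\|W_1-W_2\|_{P_\rho}\to0$. Since $\Delta(\rho)/\rho$ is bounded, Lemma~\ref{lem:basic}~(ii) gives $I(P,W_1)\ge C$.

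(ii) By the minimax theorem, $C(\cB)<C$ holds exactly when some attack $z$ has $d_x(z)=0$ and $D_x(z)<C$ for all $x\in\cB$. For such a $z$ and all small $t$, \eqref{eq:scale} and the choice of $z^*$ give
\begin{equation}\label{eq:probe}
\begin{aligned}
C-D_x(z^t)&\ge ct,& d_x(z^t)&=0&&(x\in\cB),\\
C-D_x(z^t)&\ge c,& d_x(z^t)&\le4t^2&&(x\notin\cB).
\end{aligned}
\end{equation}
Taking $t$ to be a small multiple of $\sqrt\rho$ yields $\Delta(\rho)\ge c\sqrt\rho$, so $\beta=1/2$.

Conversely, let $\beta=1/2$, and consider the series $z(\rho)$ of Section~\ref{subs:exp}. Its limit $z_0$ satisfies $d_x(z_0)=0$ and $a_x(z_0)\ge q_x(z_0)$ for all $x$. For $t=\kappa/2$, \eqref{eq:quad} gives $C-D_x(z_0^t)\ge ta_x(z_0)/2\ge0$. So $z_0^t$ defines a worst-case pair, and hence $a_x(z_0)=0$ for $x\in\cB$. For these $x$ we have $\ord a_x>0$, and by \eqref{eq:ord} the affine functions in $d_x$ have order greater than $1/2$.

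Let $z'$ be the series $z(\rho)$ with all exponents above $1/2$ removed. Every affine function either keeps its leading term or becomes zero. For a fixed small $\rho$ we thus have $z'\in\cZ$, and $a_x(z')>0$ and $d_x(z')=0$ for $x\in\cB$. By \eqref{eq:quad}, the attack $(z')^t$ with small $t$ shows that $C(\cB)<C$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:exp} (ii)}\label{subs:ex}

Let $\beta<1$ be admissible. Its orbit $\cO=\{T^j(\beta):j\ge0\}$ is a finite subset of $[0,\beta]$. We call the elements of $\cO\cup\{*\}$ \emph{modes}, and we set $T(*)=\beta$. A mode $u\in\cO$ is \emph{low} if $u<1/2$ and \emph{high} otherwise. The mode $*$ is neither. Let
\[
\cX=(\cO\cup\{*\})\times\{\pm1\},\qquad\cY=\{1,2\}\times\{\pm1\},
\]
and let $\cS_1,\cS_2$ be disjoint copies of $\{0,1/4\}^{\cO}$. Under $\sigma_k$, with input $(u,\xi)$ and state $s$, define
\begin{equation}\label{eq:ex}
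W\big((1,y)\,|\,(u,\xi),s\big)=\frac{1+\xi y\,(\tfrac12-s_{T(u)})}4,\qquad
W\big((2,y)\,|\,(u,\xi),s\big)=\frac{1+y\,h}4 .
\end{equation}
Here $h=\xi s_u$ for low $u$, $h=(-1)^ks_u$ for high $u$, and $h=0$ for $u=*$. So $s_{T(u)}$ degrades mode $u$. In return, $s_u$ opens a side channel in a low mode and reveals the compound-state in a high mode. The hull $\wb k$ is given by the same formulas with $s\in[0,1/4]^{\cO}$.

All transition probabilities are at least $1/8$. Whatever the state, the output $(1,1)$ has probability above $1/4$ on input $(*,1)$ and below $1/4$ on input $(*,-1)$. The CAVC is therefore not any-symmetrizable.

Let $\psi(h)=\frac{1+h}2\log(1+h)+\frac{1-h}2\log(1-h)$ and $C_0=\psi(1/2)/2$. We have $h^2/2\le\psi(h)\le h^2$, and $1/4\le\psi'\le1$ on $[1/4,1/2]$. Let $Q_0$ be uniform on $\cY$, and let $P_u$ be uniform on $\{(u,\pm1)\}$. For a channel $W$ in either hull with parameter $s$, and with the convention $s_*=0$,
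\begin{align}
C_0-D(W_{(u,\xi)}\|Q_0)&=C_0-\tfrac12\big[\psi(\tfrac12-s_{T(u)})+\psi(s_u)\big]
\ \ge\ \frac{s_{T(u)}}8-\frac{s_u^2}2,\label{eq:exlow}\\
C_0-I(P_u,W)&=C_0-\tfrac12\big[\psi(\tfrac12-s_{T(u)})+\mathbf1_{u\text{ low}}\,\psi(s_u)\big]
\ \le\ \frac{s_{T(u)}}2-\mathbf1_{u\text{ low}}\,\frac{s_u^2}4 .\label{eq:exup}
\end{align}
The mode $\beta$ is high, so every channel in $\ww$ has $s_\beta=0$ and $I(P_*,W)=C_0$. The channel with $s=0$ lies in $\ww$ and has capacity $C_0$. Hence $C=C_0$, and (A) holds.

\emph{Lower bound on $\Delta$.} Let $\rho\le1$ and $s_u=\rho^u/16$ for $u\in\cO$. Let $W_k\in\wb k$ have parameter $s$, and take the attack $(W_1,W_1,W_2,Q_0)$. Then $d_x=s_u^2/2$ in high modes, and $d_x=0$ in the others. We have $s_u^2=s_{T(u)}/16$ for low $u$, and $s_u^2\le s_u^2/\rho=s_{T(u)}/16$ for high $u$. By \eqref{eq:exlow}, the bracket in \eqref{eq:Delta} is at least $s_{T(u)}/16$. Since $T(u)\le\beta$, we get $\Delta(\rho)\ge\rho^\beta/256$.

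\emph{Upper bound on $\Delta$.} Take a maximizer $(V,W_1,W_2,Q)$ in \eqref{eq:Delta}, and let $s$ be the parameter of $W_1$. We have $D_x\ge D(W_{1,x}\|Q)-K\sqrt{d_x}$ and $K\sqrt{d_x}-d_x/(2\rho)\le K^2\rho/2$. In a high mode $u$, the two adversaries have biases of opposite signs, so $d_x\ge|W_{1,x}-W_{2,x}|^2/2\ge s_u^2/16$. By the lower bound, $K^2\rho\le\Delta(\rho)$ for small $\rho$. Now average the bracket in \eqref{eq:Delta} over $\xi$. The average of $D(W_{1,(u,\xi)}\|Q)$ is at least $I(P_u,W_1)$, so \eqref{eq:exup} gives
\[
\frac{\Delta(\rho)}2\le\frac{s_{T(u)}}2-\mathbf1_{u\text{ low}}\,\frac{s_u^2}4-\mathbf1_{u\text{ high}}\,\frac{s_u^2}{32\rho}\qquad\text{for every mode }u .
\]
For $u\in\cO$ put $g_u=s_u\rho^{-u}$. The right side above is nonnegative, so $g_u^2\le16g_{T(u)}$ for both low and high $u$. Thus $\max_ug_u\le16$. The mode $*$ then gives $\Delta(\rho)\le s_\beta\le16\rho^\beta$.

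Finally, for $\beta=1$, let both families consist of the single channel with $s=0$ from any of these examples, and apply Remark~\ref{rem:half}. \hfill$\blacksquare$

\subsection{Converse Proofs Under Random Coding}

The function $\rho\Delta(\rho)$ is continuous and increases from $0$. By Theorem~\ref{thm:exp}~(i), for each small $\eta>0$ there is a $\rho$ with
\begin{equation}\label{eq:tune}
\rho\Delta(\rho)=\eta,\qquad\Delta(\rho)=\Theta(\eta^{1-\alpha}).
\end{equation}

\begin{lemma}\label{lem:conv}
Let $\cX^n$ be partitioned into at most $J$ classes. Suppose that each class has an attack $z$ such that, for all $\bm x$ in the class,
\[
\sum_i\big(C-D_{x_i}(z)\big)\ge g,\qquad\sum_id_{x_i}(z)\le\ell .
\]
Suppose also that $g\ge4\max\{\sqrt n\log(1/\omega),\log(4J)\}$. Then every random code with $\log M\ge nC-g/4$ has error probability at least $e^{-4\ell/\omega}/(16J)$.
\end{lemma}
\begin{proof}
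Some class contains the transmitted codeword with probability at least $1/J$. Let $(V,W_1,W_2,Q)$ be its attack. For a DMC $U$, let $\mathbb P_U$ be the joint law of the code, the message $m$ and the output of $U$, conditioned on the codeword being in this class.

Under $\mathbb P_V$ and given the codeword, $\imath=\sum_i\log[V(Y_i|x_i)/Q(Y_i)]$ has mean at most $nC-g$ and variance at most $n\log^2(1/\omega)$. By Chebyshev's inequality, $\mathbb P_V(\imath>nC-g/2)\le1/4$. The decoding sets of each realization of the code are disjoint, so
\[
\mathbb P_V\big(\text{the decoder outputs }m,\ \imath\le nC-g/2\big)\le Je^{nC-g/2}/M\le1/4 .
\]
The decoder thus outputs something other than $m$ with probability at least $1/2$. Each such output is wrong under at least one compound-state. So for some $k$, the event $E$ that the output is wrong under $\sigma_k$ has $\mathbb P_V(E)\ge1/4$.

Bounding divergence by the $\chi^2$ distance gives $D(V_x\|W_{k,x})\le d_x/\omega$. By data processing,
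\[
\tfrac14\log\frac1{\mathbb P_{W_k}(E)}-\log2\ \le\ D(\mathbb P_V\|\mathbb P_{W_k})\ \le\ \ell/\omega .
\]
Hence $\mathbb P_{W_k}(E)\ge e^{-4\ell/\omega}/16$. Under $\sigma_k$, the adversary can realize the DMC $W_k$ with i.i.d.\ states. Removing the conditioning costs a factor of at most $J$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\rho\le8/C$ and $\delta=\Delta(\rho)$. For every $J\ge1$, there are classes and attacks as in the first hypothesis of Lemma~\ref{lem:conv} with
\[
g=n\delta\,(\delta/C)^{2^{-J}},\qquad\ell=n\rho\delta .
\]
\end{lemma}
\begin{proof}
Let $z$ attain \eqref{eq:Delta}, so that $\delta+d_x(z)/\rho\le C-D_x(z)\le C$ for all $x$. Define
\[
\mu(\bm x)=1+\frac1{n\rho\delta}\sum_id_{x_i}(z)\ \in\ [1,C/\delta].
\]
By \eqref{eq:scale}, $\sum_i(C-D_{x_i}(z^t))\ge t\mu n\delta$ and $\sum_id_{x_i}(z^t)\le t^2\mu n\rho\delta$. Put $b_j=(C/\delta)^{2^{-j}}$, so that $b_j^2=b_{j-1}$. For $1\le j<J$, class $j$ consists of the sequences with $b_j<\mu\le b_{j-1}$. Class $J$ consists of those with $\mu\le b_{J-1}$. Use the attack $z^t$ with $t=1/b_j$ for class $j$. In every class, $t^2\mu\le1$ and $t\mu\ge1/b_J$.
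\end{proof}

\emph{Proof of Theorem~\ref{thm:gap} (ii).} Let $L=\log(1/\epsilon)$. If $c_0$ is small, we may apply \eqref{eq:tune} with $\eta=\omega L/(16n)$. Then $\delta=\Delta(\rho)\ge c(L/n)^{1-\alpha}\ge c\sqrt{L/n}$. Take $J=\lceil\log_2\log_2n\rceil$ in Lemma~\ref{lem:cover}. For large $n$ we have $C/\delta\le n$, so $g\ge n\delta/2\ge c\sqrt{nL}$. Since $L\ge2\log\log\log n$, Lemma~\ref{lem:conv} applies for large $n$. Its bound is $\epsilon^{1/4}/(16J)$, which exceeds $\epsilon$ for large $n$ because $\epsilon\le(\log\log n)^{-2}$. Therefore $\Gr(n,\epsilon)\ge g/4\ge cn^\alpha L^{1-\alpha}$. \hfill$\blacksquare$

\emph{Proof of the lower bounds in Theorem~\ref{thm:fixed} (i) and (ii).} We first show that $\Gr=\Omega(\sqrt n)$. Both adversaries can realize the DMC $W^*$, so a code with error probability $\epsilon$ recovers the message over $W^*$ with probability at least $1-2\epsilon$. This DMC has capacity $C$. Its dispersion is positive: for a letter $x$ in the support of an optimal input $P$, the function $\log[W^*_x/(PW^*)]$ has mean $C>0$, and it cannot be constant because both distributions have full support. For a DMC with positive dispersion and a fixed error probability below $1/2$, the logarithm of the code size is at most $nC-\Omega(\sqrt n)$ \cite{strassen,ppv}. This proves the claim and settles the case $\alpha=1/2$.

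For (i), take $\eta=\omega/(4n)$ in \eqref{eq:tune} and $J=\lfloor1/(50\epsilon)\rfloor$ in Lemma~\ref{lem:cover}. Then $g=\Theta(n^{\alpha'})$, where
\[
\alpha'=\alpha-(1-\alpha)2^{-J}\ge\alpha-2^{-1/(50\epsilon)} .
\]
If $\alpha'\le1/2$, the previous paragraph suffices. Otherwise Lemma~\ref{lem:conv} applies for large $n$, and its bound $1/(16eJ)$ exceeds $\epsilon$.

For $\alpha=2/3$ we use two classes. Against the sequences with more than $n^{2/3}$ letters outside $\cB$, use $z^*$. Against the others, use the attack in \eqref{eq:probe} with $t=\sqrt\omega\,n^{-1/3}/4$. Lemma~\ref{lem:conv} applies with $g=cn^{2/3}$ and $\ell=\omega/4$, and its bound is $1/(32e)>1/100$. \hfill$\blacksquare$

\subsection{Achievability Proofs Under Random Coding}

For a state sequence $\bm s$, let $W_{\bm s}=\frac1n\sum_iW(\cdot|\cdot,s_i)$. Let $\cU$ be the set of these channels for $\bm s\in\cS_1^n\cup\cS_2^n$. Its size is polynomial in $n$.

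\begin{lemma}\label{lem:ach}
Let $0<r\le\delta\le1/2$ and $nr^2\ge1$. Let $P$ be an input distribution such that, for $k=1,2$ and all $W\in\wb k$,
\begin{equation}\label{eq:hyp}
C-I(P,W)\le\delta\max\big\{1,\ \dist_P(W,\wb{3-k})/r\big\}.
\end{equation}
Then there is a random code with $\log M\ge n(C-K\delta)$ and error probability at most $Ke^{-cnr^2}$.
\end{lemma}
\begin{proof}
Let $J=\lceil\log_2(1/\delta)\rceil$. Using the shared randomness, assign the positions independently to layers $0,\dots,J$. Layer $j<J$ is chosen with probability $2^{-j-1}$, and layer $J$ with probability $2^{-J}$. Let $n_j$ be the expected size of layer $j$, and put
\[
\lambda_j=(3/2)^j,\qquad\tau_j=n_j(C-2\lambda_j\delta),\qquad\gamma=nr^2+\log(J|\cU|).
\]
Layer $j<J$ has $M_j=\lceil e^{\tau_j-\gamma}\rceil$ codewords. Layer $J$ has a single codeword, which serves as a pilot. All code symbols are i.i.d.\ with law $P$. A message selects one codeword in each layer, so
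\[
\log M\ge\sum_{j<J}(\tau_j-\gamma)\ge nC(1-2^{-J})-4n\delta-J\gamma .
\]
Here $2^{-J}\le\delta$ and $Jnr^2\le n\delta\cdot J\delta\le Kn\delta$. Since $\delta\ge n^{-1/2}$, we also have $J\log(J|\cU|)\le K\sqrt n\le Kn\delta$. This proves the bound on $M$.

Given a codeword of layer $j$ and the channel output, let $N_j(x,y)$ count the positions of the layer that have input $x$ and output $y$. For $x$ in the support of $P$, define
\[
\widehat W_j(y|x)=\min\big\{1,\ N_j(x,y)/(n_jP(x))\big\}.
\]

\begin{dec*}
A codeword of layer $j<J$ \emph{passes} if $\sum_i\log[U(y_i|x_i)/(PU)(y_i)]\ge\tau_j$ for some $U\in\cU$, where the sum is over the positions of the layer. The layer is \emph{decoded} if exactly one codeword passes. Layer $J$ is always decoded.
\begin{enumerate}
\item If all layers are decoded, output the resulting message.
\item Otherwise, take the decoded layer with the least index $j$ and compute $\widehat W_j$ from its decoded codeword. Output a $\sigma_k$ that minimizes $\dist_P(\widehat W_j,\wb k)$.
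\end{enumerate}
\end{dec*}

Fix $k$ and $\bm s\in\cS_k^n$. Put $W=W_{\bm s}$ and $d=\dist_P(W,\wb{3-k})$. Let $j^*$ be the least $j<J$ with $d\le\lambda_jr$, and let $j^*=J$ if there is none. The triples (layer, input, output) are independent across positions. We bound the probabilities of three events.

\textbf{(E1)} \emph{Some codeword that was not sent passes.} Such a codeword is independent of the output given the layers, so each likelihood ratio has mean $1$. By Markov's inequality, the probability is at most
\[
\sum_{j<J}(M_j-1)|\cU|e^{-\tau_j}\le e^{-nr^2}.
\]

\textbf{(E2)} \emph{The transmitted codeword fails to pass in some layer $j^*\le j<J$.} Take $U=W$. The test statistic is a sum of $n$ independent terms, each bounded by $\log(1/\omega)$ in absolute value. Its variance is at most $Kn_j$. By \eqref{eq:hyp}, its mean is $n_jI(P,W)\ge\tau_j+n_j\lambda_j\delta$. As $\lambda_j\delta\le1$, Bernstein's inequality bounds the failure probability by
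\[
\exp(-cn_j\lambda_j^2\delta^2)\le\exp\big(-c(9/8)^jnr^2\big).
\]
The sum over $j$ is at most $Ke^{-cnr^2}$.

\textbf{(E3)} \emph{We have $j^*\ge1$, and for some $j\le j^*$ the estimate from the transmitted codeword has $\|\widehat W_j-W\|_P\ge d/2$.} Put $h=d/(2\sqrt{|\cX||\cY|})$. For this $j$, some pair $(x,y)$ has $\sqrt{P(x)}\,|\widehat W_j(y|x)-W(y|x)|\ge h$. Both entries lie in $[0,1]$, so $h\le\sqrt{P(x)}$. Moreover, $N_j(x,y)$ differs from its mean $n_jP(x)W(y|x)$ by at least $n_j\sqrt{P(x)}\,h$. This count is a sum of independent indicators, with variance at most $n_jP(x)$. For $h\le\sqrt{P(x)}$, Bernstein's inequality bounds the probability of such a deviation by $2\exp(-3n_jh^2/8)$. Since $d>\lambda_{j^*-1}r$,
\[
n_jd^2\ge2^{-j-1}(9/4)^{j^*-1}nr^2\ge\tfrac29\,2^{j^*-j}nr^2 .
\]
The sum over $x$, $y$ and $j\le j^*$ is again at most $Ke^{-cnr^2}$.

Suppose none of these events occurs. Then every decoded layer is correct, and all layers $j\ge j^*$ are decoded. If the decoder outputs a message, it is the right one. If it does not, then $j^*\ge1$ and it uses a layer $j\le j^*$. In that case $\dist_P(\widehat W_j,\wb k)<d/2<\dist_P(\widehat W_j,\wb{3-k})$, so it outputs $\sigma_k$.
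\end{proof}

\emph{Proof of Theorem~\ref{thm:gap} (i).} Let $L=\log(1/\epsilon)$ and $\eta=K_1L/n$, where $K_1$ is a large constant. If $\eta$ exceeds a suitable small constant, the trivial bound $\Gr\le nC$ suffices. Otherwise choose $\rho$ by \eqref{eq:tune}, and set
\[
P=P_\rho,\qquad r=\sqrt\eta,\qquad\delta=\max\{2,4/C\}\,\Delta(\rho).
\]
Lemma~\ref{lem:basic} gives $r\le\delta\le1/2$ and \eqref{eq:hyp}. The code of Lemma~\ref{lem:ach} has error probability at most $Ke^{-cK_1L}\le\epsilon$, and its gap is at most $Kn\delta\le Kn^\alpha L^{1-\alpha}$. This also proves the upper bounds for random codes in Theorem~\ref{thm:fixed}~(i) and (ii). \hfill$\blacksquare$

\subsection{Achievability Proofs Under Deterministic Coding}

Let the CAVC be non-trans-symmetrizable. We use the following result, which is \cite[Lemma 19]{cavc} together with the exponential error bounds in its proof. There is a constant $c>0$ such that, for all large $\ell$, some deterministic code of length $\ell$ has at least $e^{c\ell}$ messages and error probability at most $e^{-c\ell}$.

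Take $\ell=\lceil K\log(n/\epsilon)\rceil$ with $K$ large. This code then has error probability at most $\epsilon/2$, and its number $N$ of messages exceeds $8n\epsilon^{-2}\log(|\cS_1|+|\cS_2|)$. If $\ell>n/2$, the trivial bound $\Gd\le nC$ already gives Theorem~\ref{thm:gap}~(i) for $\Gd$. So assume $\ell\le n/2$.

Following \cite{ahlswede}, draw $N$ independent realizations of a random code of length $n-\ell$ and error probability at most $\epsilon/4$. For a given state sequence, Hoeffding's inequality shows that their mean error probability exceeds $\epsilon/2$ with probability at most $e^{-N\epsilon^2/8}$. By the union bound, some choice of $N$ codes has mean error probability at most $\epsilon/2$ for all state sequences.

Make the index of the code part of the message, and send it with the short code as a prefix. If the prefix decoder outputs a compound-state, the decoder outputs that state. Otherwise it runs the indicated code on the remaining symbols, and outputs either the state returned or the full message. The error probability is at most $\epsilon$, so
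\[
\Gd(n,\epsilon)\le\ell C+\Gr(n-\ell,\epsilon/4)\le Kn^\alpha\log^{1-\alpha}(1/\epsilon).
\]
Together with $\Gd\ge\Gr$, this proves Theorem~\ref{thm:gap}~(iii) and the last sentence of Theorem~\ref{thm:fixed}. \hfill$\blacksquare$

\appendix

It remains to prove Theorem~\ref{thm:fixed}~(iii). Take the CAVC \eqref{eq:ex} with $\beta=5/6$. Its orbit is $5/6\mapsto2/3\mapsto1/3\mapsto2/3$, and $\alpha=6/11$. Put
\[
J=\lfloor1/\epsilon\rfloor+1,\qquad\eta=16^{-J}/3,\qquad\delta=n^{-5/11-\eta}.
\]
Using the shared randomness, draw $v$ uniformly from $\{16^{-1},\dots,16^{-J}\}$. Note that $3\eta\le v<1/11$. Let $p=n^{-1/11+v}$. Draw the modes $u_1,\dots,u_n$ i.i.d.\ with probabilities
\[
p_{5/6}=p_{1/3}=p,\qquad p_{2/3}=\sqrt{\delta p},
\]
and give the remaining probability to $*$. The modes are known to the decoder. The message selects one of $\lceil e^{n(C-3\delta)}\rceil$ independent uniform sign sequences $(\xi_1,\dots,\xi_n)$.

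Write the $i$th output as $Y_i=(j_i,y_i)$. A sign sequence passes if, for some $U\in\cU$,
\[
\sum_i\log\frac{U(Y_i|(u_i,\xi_i))}{(P_{u_i}U)(Y_i)}\ge n(C-2\delta).
\]
If exactly one sequence passes, the decoder outputs its message. Otherwise it computes
\[
Z=\sum_{u\in\{2/3,\,5/6\}}\frac1{\sqrt{np_u}}\sum_{i:\,u_i=u,\ j_i=2}y_i ,
\]
and outputs $\sigma_2$ if $Z>0$ and $\sigma_1$ if $Z\le0$.

Fix $k$ and $\bm s\in\cS_k^n$, let $s$ be the parameter of $W_{\bm s}$, and condition on $v$. All the $o(1)$ terms below are uniform in $\bm s$ and $v$. As in (E1), a wrong sequence passes with probability at most $|\cU|e^{-n\delta}=o(1)$. Outside this event, the decoder is correct if the true sequence passes or if $Z$ has the sign $(-1)^k$.

By \eqref{eq:exup},
\[
C-\sum_up_uI(P_u,W_{\bm s})\ \le\ \frac{s_{5/6}}2+p\,s_{2/3}+\Big(\frac{\sqrt{\delta p}\,s_{1/3}}2-\frac{p\,s_{1/3}^2}4\Big)\ \le\ \frac{s_{5/6}}2+p\,s_{2/3}+\frac\delta4 .
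\]
If $s_{5/6}\le\delta$ and $s_{2/3}\le n^{-4/11-2v}$, then $p\,s_{2/3}\le\delta$, and the right side is at most $7\delta/4$. Since $n\delta^2\to\infty$, Chebyshev's inequality shows that the true sequence then passes with probability $1-o(1)$.

The statistic $Z$ has variance at most $1$ and mean
\[
\frac{(-1)^k}2\Big(s_{5/6}\sqrt{np_{5/6}}+s_{2/3}\sqrt{np_{2/3}}\Big).
\]
If $s_{5/6}>\delta$, the first term in the bracket is at least $n^{v/2-\eta}\ge n^{\eta/2}$. If $s_{2/3}\ge n^{-4/11-v/8}$, the second term is at least $n^{v/8-\eta/4}\ge n^{\eta/8}$. In either case $Z$ has the sign $(-1)^k$ with probability $1-o(1)$.

The conditional error probability is therefore $o(1)$ unless
\[
n^{-4/11-2v}<s_{2/3}<n^{-4/11-v/8}.
\]
These intervals are disjoint for the $J$ values of $v$, and $s_{2/3}$ does not depend on $v$. So the error probability is at most $1/J+o(1)$, which is below $\epsilon$ for large $n$. Hence $\Gr(n,\epsilon)\le3n^{6/11-\eta}$ for large $n$. Finally, $\eta\ge2^{-4/\epsilon-6}\ge2^{-5/\epsilon}$. \hfill$\blacksquare$

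\end{document}
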